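\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\DE}{D_{\E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
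\theoremstyle{remark}
\newtheorem{ex}[lemma]{Example}

\title{Nearly optimal exponential families\\ are nearly partition models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The maximal information divergence from a $k$-dimensional exponential family on $N$ states is at least
  $\log(N/(k+1))$, and Rauh showed that only homogeneous partition models attain this value. This article proves
  that his characterization is stable. A family that exceeds the bound by $\eps$ agrees with a partition model
  with $k+1$ blocks of almost equal size, up to an error $O(\eps)$. This holds for the reference measure, for the
  tangent space, and for all distributions of the partition model that are comparable to the uniform
  distribution. The constants depend neither on $N$ nor on $k$, and the linear rate is best possible.
\end{abstract}

\section{Introduction}
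\label{sec:intro}

Consider an exponential family $\E$ of dimension $k$ on a set $\X$ with $N$ elements. The error made when a
probability distribution $P$ is approximated within $\E$ is $\DE(P)=\inf_{Q\in\E}D(P\|Q)$. Families with a small
worst-case error $\max\DE$ arise from partitions $\X'$ of $\X$: the family $\E_{\X'}$ consists of the strictly
positive distributions that are constant on each block, and its closure is called a \emph{partition model}.
Rauh~\cite[Theorem~28]{Rauh13} proved that every $\E$ satisfies
\begin{equation}
  \label{eq:rauh}
  \max\DE\ge\log\frac{N}{k+1},
\end{equation}
and that equality forces $\E=\E_{\X'}$ for a partition into $k+1$ blocks of equal size. The subject of this
article is the corresponding stability question:
\begin{itemize}
\item Suppose that $\E$ almost attains the bound~\eqref{eq:rauh}. Must $\E$ be close to a partition model? How
  close, and does the answer deteriorate as $N$ and $k$ grow?
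\end{itemize}

\begin{defi}
  The \emph{excess} of $\E$ is $\eps=\max\DE-\log\frac{N}{k+1}$. A partition is \emph{balanced} if the
  cardinalities of any two blocks differ by at most one.
\end{defi}

Write $\T$ for the extended tangent space of $\E$ (see Section~\ref{sec:prelim}) and $\R^{\X'}$ for the space of
functions that are constant on the blocks of $\X'$. The answer is as follows.

\begin{thm}
  \label{thm:main}
  There is an absolute constant $C$ such that for every $k$-dimensional exponential family $\E$ on $\X$, with
  arbitrary reference measure and excess $\eps$, there is a balanced partition $\X'$ of $\X$ into $k+1$ blocks
  with the following properties.
  \begin{romanlist}
  \item For every $Q\in\E_{\X'}$ there exists $Q^{*}\in\E$ with
    \begin{equation*}
      \sum_{x\in\X}Q(x)\left|\log\frac{Q(x)}{Q^{*}(x)}\right|\le C\eps\left(\frac{\max Q}{\min Q}\right)^{3}.
    \end{equation*}
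  \item $\E$ has a reference measure $\nu$ with $\frac1N\sum_{x}|\log\nu(x)|\le C\eps$. For every
    $g\in\R^{\X'}$ there exists $f\in\T$ with $\frac1N\sum_{x}|f(x)-g(x)|\le C\eps\max|g|$.
  \item There is a set $\Z$ of at most $C\eps N$ states such that the orthogonal projections $\Pi,\Pi'$ of
    $\R^{\X\setminus\Z}$ onto the restrictions of $\T$ and of $\R^{\X'}$ satisfy
    $\tr\bigl((\Pi-\Pi')^{2}\bigr)\le C\eps(k+1)$.
  \end{romanlist}
\end{thm}

The sum in (i) dominates both $D(Q\|Q^{*})$ and the total variation distance $\sum_{x}(Q(x)-Q^{*}(x))^{+}$. For
$\eps=0$, statement (i) gives $\E_{\X'}\subseteq\E$, so the two families coincide, and Rauh's characterization is
recovered. In none of the three statements can $C\eps$ be replaced by $o(\eps)$, and (i) is false without a
factor that depends on $Q$; see Example~\ref{ex:sharp}.

The equality case of~\eqref{eq:rauh} is empty unless $k+1$ divides $N$. Theorem~\ref{thm:main} has no such
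restriction. For all $N$ and $k$ it shows that a family minimizing $\max\DE$ is a partition model up to an error
$O(k/N)$ (Corollary~\ref{cor:opt}). This is an approximate form of the structural assertion
in~\cite[Conjecture~29]{Rauh13}. The exact value of the minimum, which is the other assertion of that
conjecture, is neither used nor discussed here.

The maximization of $\DE$ goes back to Ay~\cite{Ay02}. Convex exponential families, which include the families
$\E_{\X'}$, were treated by Mat\'u\v{s} and Ay~\cite{MatusAy03}. Bounds and algorithms for many other models can
be found in~\cite{MRA13,AH23}. The closest earlier result is the equality case of~\eqref{eq:rauh}, of which no
quantitative version seems to have been published. Two results from other fields are similar in spirit, although
they are not used: the theorem of Kaibel and Wolff that simple $0/1$-polytopes are products of
simplices~\cite{KW00}, and the dimension-free stability theorem of Friedgut, Kalai and Naor for Boolean
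functions~\cite{FKN02}. The proof does use a theorem of Ball and Prodromou on sections of the cube~\cite{BP09}.
It also borrows the idea of Bansal's sub-isotropic rounding~\cite{Bansal19} (in Lemma~\ref{lem:round}) and the
idea of regularized $M$-estimators of scatter~\cite{OT14} (in the proof of Proposition~\ref{prop:label}).

Section~\ref{sec:prelim} fixes the notation and shows that the vertices of the fibre through the uniform
distribution are, on average, almost uniform on $k+1$ states. Section~\ref{sec:pairs} shows that any two such
vertices have almost the same sufficient statistics, up to a matching of their supports.
Section~\ref{sec:small} assembles these matchings into one partition and proves Theorem~\ref{thm:main}.
Section~\ref{sec:opt} treats optimal families and the sharpness of the estimates.

\section{Preliminaries}
\label{sec:prelim}

The notation $a\lesssim b$, or $a=O(b)$, means $a\le Cb$ with an absolute constant $C$. The symbol $\|\cdot\|$
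stands for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a matrix. The operator norm is
$\|\cdot\|_{\op}$, the positive semidefinite order is $\preceq$, and $\Pi_{W}$ is the orthogonal projection onto a
subspace $W$. For a vector $p$ and a set $S$ of indices, $p(S)=\sum_{x\in S}p(x)$.

\subsection{Exponential families and partition models}

The facts in this subsection can be found in~\cite[Sections~2 and~3]{Rauh13}. An exponential family $\E$ is
given by a strictly positive \emph{reference measure} $\nu$ and an \emph{extended tangent space}
$\T\subseteq\R^{\X}$, a linear space that contains the constants. Its elements are the distributions
$P_{f}=\nu e^{f}/\sum_{x}\nu(x)e^{f(x)}$ with $f\in\T$. Any positive multiple of an element of $\E$ can serve as
reference measure. Throughout,
\begin{equation*}
  d=k+1=\dim\T,\qquad r=N/d,\qquad \max\DE=\log r+\eps,\qquad \Delta=\eps d.
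\end{equation*}
Let $A\in\R^{d\times\X}$ be a matrix whose rows are a basis of $\T$, and denote its columns by $A_{x}$. The
\emph{normal space} is $\Nc=\ker A$. The entries of any vector in $\Nc$ sum to zero.

For each distribution $P$ exactly one $P_{\E}\in\overline\E$ satisfies $AP_{\E}=AP$. It is called the
\emph{$rI$-projection} of $P$, and $\DE(P)=D(P\|P_{\E})$. If $P$ is strictly positive, then $P_{\E}\in\E$. The
family $\E_{\X'}$ has uniform reference measure and extended tangent space $\R^{\X'}$. Its maximal divergence is
the logarithm of the size of the largest block.

\subsection{Sections of the cube}

\begin{thm}[Ball and Prodromou~\cite{BP09}]
  \label{thm:BP}
  For every linear subspace $W\subseteq\R^{n}$ there is a random vector $Z$ with values in $W\cap[-1,1]^{n}$ such
  that $\Ex ZZ^{\top}\succeq\Pi_{W}$.
\end{thm}

\begin{cor}
  \label{cor:BP}
  Let $W\subseteq\R^{n}$ be a subspace, let $J$ be a set of coordinates, and let $T\succeq0$. Suppose that
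  $\langle z,Tz\rangle\le a$ for all $z\in W$ with $z|_{J}=0$ and $\|z\|_{\infty}\le\frac14$. Then
  $\tr(T\Pi_{W})\le16a+|J|\,\|T\|_{\op}$.
\end{cor}
\begin{proof}
  Theorem~\ref{thm:BP} for $W_{0}=\{z\in W:z|_{J}=0\}$ gives $\tr(T\Pi_{W_{0}})\le\Ex\langle Z,TZ\rangle\le16a$.
  The projection $\Pi_{W}-\Pi_{W_{0}}$ has rank at most $|J|$.
\end{proof}

\subsection{Fibres and feasible bases}

The \emph{fibre} of a strictly positive measure $q$ is the polytope $F(q)=\{p\in\R^{\X}:p\ge0,\ Ap=Aq\}$. The
columns of $A$ in the support of a vertex are linearly independent. Let $U$ be the uniform distribution, and put
\begin{equation*}
  \mu=dU,\qquad F=F(\mu).
\end{equation*}
Thus $\mu(x)=1/r$, and every $p\in F$ has total mass $d$.

\begin{defi}
  A \emph{feasible basis} of $F$ is a pair $(B,w)$ such that $(A_{x})_{x\in B}$ is a basis of $\R^{d}$, $w\in F$
  and $\supp(w)\subseteq B$.
\end{defi}

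Every vertex of $F$ belongs to a feasible basis. Deviations of the weights from $1$ are measured by the functions
\begin{equation*}
  \varphi(t)=t\log t-t+1,\qquad
  h(t)=\begin{cases}t^{2},&|t|\le1,\\ 2|t|-1,&|t|>1.\end{cases}
\end{equation*}
The function $h$ is even, convex and $2$-Lipschitz, and $h(2t)\le4h(t)$. Hence
\begin{equation}
  \label{eq:h}
  h(s+t)\le2h(s)+2h(t).
\end{equation}
Taylor's formula gives $\varphi(t)\ge(t-1)^{2}/(2\max\{1,t\})$, and so $h(t-1)\le8\varphi(t)$ for $t\ge0$. The next
lemma is a quantitative form of the argument for~\eqref{eq:rauh} in~\cite{Rauh13}.

\begin{lemma}
  \label{lem:ell}
  There is an affine function $\ell:F\to[0,\infty)$ with $\ell(\mu)\le\Delta$ such that, for all $p\in F$ and all
  feasible bases $(B,w)$:
  \begin{romanlist}
  \item $\sum_{x\in\supp(p)}\varphi(p(x))+d-|\supp(p)|\le\ell(p)$.
  \item $\sum_{x\in B}h(w(x)-1)\le8\ell(w)$, and $w(\{x:w(x)>2\})\le16\ell(w)$.
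  \item If $p\pm z\in F$, then $\sum_{x}h\bigl((p(x)+|z(x)|-1)^{+}\bigr)\le16\ell(p)$.
  \end{romanlist}
\end{lemma}
\begin{proof}
  Put $\ell(p)=\Delta+\sum_{x}p(x)\log(NU_{\E}(x))$. Then $\ell(\mu)=\Delta-dD(U\|U_{\E})\le\Delta$. For $p\in F$
  the $rI$-projection of $p/d$ is $U_{\E}$, so $D(p/d\|U_{\E})\le\log r+\eps$. This rearranges to
  $\sum_{x}p(x)\log p(x)\le\ell(p)$, which is (i).

  Since $\varphi(0)=1$, for a feasible basis (i) reads $\sum_{x\in B}\varphi(w(x))\le\ell(w)$. This gives the
  first part of (ii), and it shows that $\ell\ge0$ at the vertices and hence on $F$. The second part follows from
  $t\le2h(t-1)$ for $t\ge2$. By (ii), the convex function $\sum_{x}h((p(x)-1)^{+})$ is at most $8\ell(p)$ at the
  vertices, and hence on $F$. Adding this inequality at $p+z$ and at $p-z$ gives (iii).
\end{proof}

\section{Pairs of feasible bases}
\label{sec:pairs}

For a partition model, the matrix that expresses one basis in terms of another is a permutation matrix. The
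result of this section is that the same is true in general, up to a matrix of small rank and a matrix of small
norm. Denote by $A_{B}$ the submatrix of $A$ with columns in $B$.

\begin{prop}
  \label{prop:pair}
  Let $(B,w)$ and $(B',w')$ be feasible bases of $F$. There are a bijection $\sigma:B'\to B$ and a subspace
  $L\subseteq\R^{B}$ such that
  \begin{equation*}
    \dim L+\sum_{x\in B'}\dist\bigl(A_{B}^{-1}A_{x}-e_{\sigma(x)},L\bigr)^{2}\lesssim\ell(w)+\ell(w').
  \end{equation*}
\end{prop}

Three lemmas precede the proof. Put $\kappa=\ell(w)+\ell(w')$. Let $I$ be the disjoint union of $B$ and $B'$, so
that a state lying in both sets occurs twice, and let $A_{I}=(A_{B}\ A_{B'})$. Define
\begin{equation*}
  F_{I}=\{p\in\R^{I}:p\ge0,\ A_{I}p=A\mu\},\qquad W=\ker A_{I}.
\end{equation*}
Then $\dim W=d$. In this section $\Pi$ denotes $\Pi_{W}$. Regard $w$ and $w'$ as elements of $F_{I}$ with disjoint
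supports. Adding the weights of the copies of each state maps $F_{I}$ into $F$, and the pullback of $\ell$ is again
called $\ell$. A basis contains at most one copy of each state, so feasible bases are mapped to feasible bases.
Therefore Lemma~\ref{lem:ell}(ii) holds for $F_{I}$, and so does its consequence (iii).

\begin{lemma}
  \label{lem:split}
  Let $(B'',v)$ be a feasible basis of $F_{I}$, and let $Y$ be the symmetric difference of $B$ and $B''$. Then
  $\sum_{i\in Y,\,j\notin Y}\Pi_{ij}^{2}\lesssim\kappa+\ell(v)$.
\end{lemma}
\begin{proof}
  Let $W_{1}$ and $W_{2}$ consist of the vectors in $W$ supported in $B\cup B''$ and in $B'\cup B''$, respectively.
  Their dimensions are $d_{1}=|B''\cap B'|$ and $|B''\cap B|=d-d_{1}$. Let $T$ be the coordinate projection onto
  $\R^{Y}$.

  Put $p=\frac12(w+v)$ and
  $J=\{i\in B:w_{i}<\frac12\}\cup\{i\in B'':v_{i}<\frac12\}$. By Lemma~\ref{lem:ell}(ii), $|J|\lesssim\ell(p)$
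  and $\sum_{i\in B\cap B''}h(p_{i}-1)\le8\ell(p)$. If $z\in W_{1}$ vanishes on $J$ and
  $\|z\|_{\infty}\le\frac14$, then $p\pm z\in F_{I}$. Since $|z_{i}|\le(p_{i}+|z_{i}|-1)^{+}+|p_{i}-1|$,
  inequality~\eqref{eq:h} and Lemma~\ref{lem:ell}(iii) give
  \begin{equation*}
    \langle z,(\Id-T)z\rangle=\sum_{i\in B\cap B''}h(z_{i})\le48\ell(p).
  \end{equation*}
  By Corollary~\ref{cor:BP}, $\tr((\Id-T)\Pi_{W_{1}})\lesssim\kappa+\ell(v)$. Exchanging $B$ and $B'$ replaces $Y$
  by $I\setminus Y$, so likewise $\tr(T\Pi_{W_{2}})\lesssim\kappa+\ell(v)$.

  Let $1\ge t_{1}\ge\dots\ge t_{d}\ge0$ be the eigenvalues of $\Pi T\Pi$ on $W$. By the variational
  characterization of sums of extreme eigenvalues,
  \begin{align*}
    \sum_{i\in Y,\,j\notin Y}\Pi_{ij}^{2}=\sum_{n=1}^{d}t_{n}(1-t_{n})
    &\le\sum_{n\le d_{1}}(1-t_{n})+\sum_{n>d_{1}}t_{n}\\
    &\le\tr((\Id-T)\Pi_{W_{1}})+\tr(T\Pi_{W_{2}}).\qedhere
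  \end{align*}
\end{proof}

Let $s_{i}=-1$ for $i\in B$ and $s_{i}=1$ for $i\in B'$. The matrix $K=(s_{i}s_{j}\Pi_{ij})$ is an orthogonal
projection of rank $d$. Denote its columns by $K_{i}$, and put
\begin{equation*}
  \gamma_{i}=\sum_{j\in I}K_{ij}^{2}\,\|K_{i}-K_{j}\|^{2},\qquad J_{0}=\{i\in I:w_{i}+w'_{i}<0.9\}.
\end{equation*}
By Lemma~\ref{lem:ell}(ii), $|J_{0}|\lesssim\kappa$.

\begin{lemma}
  \label{lem:gamma}
  $\sum_{i\in I}\gamma_{i}\lesssim\kappa$.
\end{lemma}
\begin{proof}
  Consider the convex function $\Phi(z)=\sum_{i,j}\Pi_{ij}^{2}\,h(s_{i}z_{i}-s_{j}z_{j})$. From~\eqref{eq:h} and
  $\sum_{j}\Pi_{ij}^{2}\le1$ one obtains $\Phi(z+z')\le2\Phi(z)+2\Phi(z')$ and $\Phi(z)\le4\sum_{i}h(z_{i})$. Let
  $\bar w=\frac12(w+w')$. For $(B'',v)$ and $Y$ as in Lemma~\ref{lem:split}, write
  \begin{equation*}
    v-\bar w=(\one_{B''}-\tfrac12)+(v-\one_{B''})+(\tfrac12-\bar w).
  \end{equation*}
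  Multiplication by the signs $s_{i}$ turns the first summand into $\one_{Y}-\frac12$, so its value under $\Phi$ is
  $2\sum_{i\in Y,j\notin Y}\Pi_{ij}^{2}$. The values of the other two summands are $O(\ell(v))$ and $O(\kappa)$ by
  Lemma~\ref{lem:ell}(ii). Thus $\Phi(p-\bar w)\lesssim\kappa+\ell(p)$ at all vertices $p$ of $F_{I}$, and by
  convexity for all $p\in F_{I}$.

  Let $z\in W$ vanish on $J_{0}$, with $\|z\|_{\infty}\le\frac14$. Then $\bar w\pm z\in F_{I}$, and so
  $\ell(\bar w+z)\le2\ell(\bar w)=\kappa$. Consequently
  \begin{equation*}
    \langle z,Tz\rangle=\Phi(z)\lesssim\kappa,\qquad\text{where}\quad
    T=\sum_{i,j}\Pi_{ij}^{2}(s_{i}e_{i}-s_{j}e_{j})(s_{i}e_{i}-s_{j}e_{j})^{\top}.
  \end{equation*}
  Since $\|T\|_{\op}\le4$ and $\tr(T\Pi)=\sum_{i}\gamma_{i}$, Corollary~\ref{cor:BP} finishes the proof.
\end{proof}

\begin{lemma}
  \label{lem:cross}
  All but $O(\kappa)$ of the indices $i$ with $K_{ii}\ge\frac25$ satisfy
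  \begin{equation}
    \label{eq:cross}
    \sum_{j:\,s_{j}\ne s_{i}}K_{ij}^{2}\ge\frac1{400}.
  \end{equation}
\end{lemma}
\begin{proof}
  By symmetry it is enough to consider $i\in B$. Let $W_{0}=\{z\in W:z|_{J_{0}}=0\}$, and let $\beta_{j}=0.8$ on
  $B$ and $\beta_{j}=0.1$ on $B'$. Apply Theorem~\ref{thm:BP} to $\{z/\beta:z\in W_{0}\}$, where the division is
  coordinatewise, and multiply the resulting vector by $\beta$. This gives a random $Z\in W_{0}$ with
  $|Z_{j}|\le\beta_{j}$ for all $j$ and
  \begin{equation}
    \label{eq:weighted}
    \Ex Z_{i}^{2}\ge z_{i}^{2}/\|z/\beta\|^{2}\qquad\text{for all }z\in W_{0}\setminus\{0\}.
  \end{equation}
  The point $p=\frac89w+\frac19w'$ satisfies $p\ge\beta$ outside $J_{0}$, so $p\pm Z\in F_{I}$. For $i\in B$ one
  has $|Z_{i}|\le0.2+(p_{i}+|Z_{i}|-1)^{+}$, whence
  \begin{equation*}
    Z_{i}^{2}\le0.08+2h\bigl((p_{i}+|Z_{i}|-1)^{+}\bigr).
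  \end{equation*}
  By Lemma~\ref{lem:ell}(iii), $\Ex Z_{i}^{2}\le0.1$ for all but $O(\kappa)$ indices $i\in B$. Since
  $\|\Pi-\Pi_{W_{0}}\|^{2}\le|J_{0}|$, also $\|(\Pi-\Pi_{W_{0}})e_{i}\|\le0.01$ for all but $O(\kappa)$ indices.

  Let $i\in B$ satisfy both conditions and $K_{ii}\ge\frac25$. Put $z=\Pi_{W_{0}}e_{i}$ and
  $a=z_{i}=\|z\|^{2}\ge0.39$. Then~\eqref{eq:weighted} gives $10a^{2}\le a/0.64+100\|z|_{B'}\|^{2}$, and so
  $\|z|_{B'}\|\ge0.09$. Therefore $\|(\Pi e_{i})|_{B'}\|\ge0.08$, which implies~\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
  Call $i\in I$ \emph{regular} if $K_{ii}\ge\frac25$, $\gamma_{i}\le10^{-8}$ and~\eqref{eq:cross} holds. By
  Lemmas~\ref{lem:gamma} and~\ref{lem:cross}, all but $O(\kappa)$ of the indices with $K_{ii}\ge\frac25$ are regular.

  Let $i$ be regular. By~\eqref{eq:cross} there is an index $j$ with $s_{j}\ne s_{i}$ and
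  \begin{equation}
    \label{eq:partner}
    \|K_{i}-K_{j}\|\le20\sqrt{\gamma_{i}}\le\tfrac1{500}.
  \end{equation}
  Let $\Gamma_{i}=\{l:\|K_{l}-K_{i}\|\le\frac1{100}\}$. Since $K_{il}=\langle K_{i},K_{l}\rangle$, one has
  $|K_{il}-K_{ii}|\le\|K_{l}-K_{i}\|$ for all $l$. If $\Gamma_{i}$ had three or more elements, then
  $K_{ii}=\sum_{l}K_{il}^{2}\ge3(\frac{39}{40}K_{ii})^{2}>K_{ii}$. So $\Gamma_{i}=\{i,j\}$, and
  $\sum_{l\ne i,j}K_{il}^{2}\le10^{4}\gamma_{i}$. Together with~\eqref{eq:partner} this shows
  $\|K_{i}-K_{ii}(e_{i}+e_{j})\|^{2}\lesssim\gamma_{i}$. Thus
  \begin{equation}
    \label{eq:pairvec}
    \dist(e_{i}+e_{j},\im K)^{2}\lesssim\gamma_{i}.
  \end{equation}
  Moreover, $K_{ii}+K_{jj}=\frac12\|K(e_{i}+e_{j})\|^{2}+\frac12\|K_{i}-K_{j}\|^{2}\le1+200\gamma_{i}$.

  By~\eqref{eq:partner} and the triangle inequality, the pairs $\Gamma_{i}$ and $\Gamma_{i'}$ of two regular
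  indices are equal or disjoint. Let $n$ be the number of distinct pairs. The $2d-2n$ unpaired indices are not
  regular, so
  \begin{equation*}
    d=\tr K\le n+\tfrac25(2d-2n)+O(\kappa).
  \end{equation*}
  Hence $d-n\lesssim\kappa$. Extend the pairs arbitrarily to a bijection $\sigma:B'\to B$.
  By~\eqref{eq:pairvec} and Lemma~\ref{lem:gamma},
  $\sum_{x\in B'}\dist(e_{\sigma(x)}+e_{x},\im K)^{2}\lesssim\kappa$.

  Let $M=A_{B}^{-1}A_{B'}$, and let $M_{\sigma}$ be the permutation matrix with columns $e_{\sigma(x)}$. Then
  $\im K=\{(Mt,t):t\in\R^{B'}\}$. So there are matrices $E_{1},E_{2}$ with
  $\|E_{1}\|^{2}+\|E_{2}\|^{2}\lesssim\kappa$ and $M_{\sigma}+E_{1}=M(\Id+E_{2})$. The singular value decomposition
  yields $E_{2}=E'+E''$ with $\|E'\|_{\op}\le\frac12$ and $\rank E''\le4\|E_{2}\|^{2}$. Then
  \begin{equation*}
    M-M_{\sigma}=(E_{1}-M_{\sigma}E_{2})(\Id+E')^{-1}-(M-M_{\sigma})E''(\Id+E')^{-1}.
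  \end{equation*}
  The first term has squared norm $O(\kappa)$. The second has rank $O(\kappa)$; let $L$ be its image.
\end{proof}

\section{Exponential families with small excess}
\label{sec:small}

The matchings of Proposition~\ref{prop:pair} may assign different partners to one state, and the subspace $L$
varies with the pair of bases. This section removes both dependences and then proves Theorem~\ref{thm:main}.

Since $\ell$ is affine, some feasible basis $(B,w)$ satisfies $\ell(w)\le\ell(\mu)\le\Delta$. Fix it, identify $B$
with $[d]=\{1,\dots,d\}$, and replace $A$ by $A_{B}^{-1}A$. The central statement is:

\begin{prop}
  \label{prop:label}
  There are a map $\pi:\X\to\{0\}\cup[d]$ and a symmetric matrix $G$ with $0\preceq G\preceq\Id$ such that:
  \begin{romanlist}
  \item $\mu(\pi^{-1}(0))+\tr(\Id-G^{2})+\sum_{x:\pi(x)\ne0}\mu(x)\|G(A_{x}-e_{\pi(x)})\|^{2}\lesssim\Delta$.
  \item For each feasible basis $(B',v)$ of $F$ there is a bijection $\sigma:B'\to[d]$ such that
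    $\pi(x)\in\{0,\sigma(x)\}$ for all but $O(\Delta+\ell(v))$ states $x\in B'$.
  \end{romanlist}
\end{prop}

The proof needs a random feasible basis whose elements behave, to second order, like independent samples.

\begin{lemma}
  \label{lem:round}
  Let $(\psi_{x})_{x\in\X}$ be vectors in a Euclidean space. There are a random feasible basis $(B',v)$ of $F$ and
  a random non-negative vector $y\in\R^{\X}$ such that $\Ex v=\mu$,
  \begin{equation*}
    \Ex\,v\bigl(\{x:y(x)<\tfrac1{16}\}\bigr)\le\tfrac14\Delta,
  \end{equation*}
  and
  \begin{equation*}
    \Ex\Bigl\|\sum_{x}y(x)\psi_{x}\Bigr\|^{2}
    \le\Bigl\|\sum_{x}\mu(x)\psi_{x}\Bigr\|^{2}+\frac18\sum_{x}\mu(x)\|\psi_{x}\|^{2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Define a random walk on pairs $(p,y)$, starting from $p=y=\mu$. At all times $p\in F$, and $y(x)=p(x)$ whenever
  $y(x)<\frac1{16}$. Given $(p,y)$, let
  \begin{equation*}
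    S=\{x:0<y(x)<\tfrac1{16}\},\qquad V=\{z\in\Nc:\supp(z)\subseteq\supp(p)\}.
  \end{equation*}
  The walk stops unless some $z\in V\setminus\{0\}$ satisfies
  \begin{equation}
    \label{eq:iso}
    \Bigl\|\sum_{x\in S}z(x)\psi_{x}\Bigr\|^{2}\le2\sum_{x\in S}z(x)^{2}\|\psi_{x}\|^{2}.
  \end{equation}
  Such a $z$ has entries of both signs. Hence the numbers $t$ for which $p+tz\ge0$ on $\X$ and
  $y+tz\le\frac1{16}$ on $S$ form a compact interval with $0$ in its interior. Choose one of the two endpoints at
  random, such that $\Ex t=0$, and move to $(p+tz,\,y+tz\one_{S})$. Each step shrinks $\supp(p)$ or enlarges
  $\{y\ge\frac1{16}\}$, and neither change is ever undone. So the walk stops after at most $2N$ steps.

  Both $p$ and $y$ are martingales. By~\eqref{eq:iso},
  $\|\sum_{x}y(x)\psi_{x}\|^{2}-2\sum_{x}y(x)^{2}\|\psi_{x}\|^{2}$ is a supermartingale. Each $y(x)$ is constant or
  stays in $[0,\frac1{16}]$, so $\Ex y(x)^{2}-\mu(x)^{2}\le\mu(x)/16$. This proves the last inequality of the lemma
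  for the final $y$.

  Now consider the final state. Write $\psi_{x}=\|\psi_{x}\|\omega_{x}$ with $\|\omega_{x}\|\le1$.
  Since~\eqref{eq:iso} fails on $V\setminus\{0\}$, the map $z\mapsto(z(x)\|\psi_{x}\|)_{x\in S}$ is injective on
  $V$, and the Gram matrix of $(\omega_{x})_{x\in S}$ has at least $\dim V$ eigenvalues greater than $2$. Its
  trace is at most $|S|$. Hence $|\supp(p)|-d\le\dim V\le|S|/2$. As $\varphi>\frac34$ on $[0,\frac1{16}]$,
  Lemma~\ref{lem:ell}(i) gives $|S|\le4\ell(p)$. Therefore $p(\{y<\frac1{16}\})=p(S)\le\ell(p)/4$. Finally, let $v$
  be a random vertex of $F$ whose conditional mean given $(p,y)$ is $p$, and extend its support to a basis $B'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:label}]
  \emph{Choice of $\pi$ and $G$.} Put $\eta_{x,0}=\frac15A_{x}$ and $\eta_{x,i}=A_{x}-e_{i}$ for $i\in[d]$. Let
  $\lambda\ge1$ be a parameter. Until it is fixed, implied constants do not depend on it. Choose a positive
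  definite matrix $H$ and a map $\pi:\X\to\{0\}\cup[d]$ that minimize
  \begin{equation*}
    \lambda(\tr H-\log\det H)+\sum_{x}\mu(x)\log\bigl(1+\langle\eta_{x,\pi(x)},H\eta_{x,\pi(x)}\rangle\bigr).
  \end{equation*}
  A minimizer exists, because the first term has compact sublevel sets and the second is non-negative. Put
  \begin{equation*}
    G=H^{1/2},\quad u_{x}=G\eta_{x,\pi(x)},\quad \hat u_{x}=\frac{u_{x}}{\sqrt{1+\|u_{x}\|^{2}}},\quad
    \tau=\sum_{x}\mu(x)\|\hat u_{x}\|^{2}.
  \end{equation*}
  The derivative with respect to $H$ vanishes. Multiplying it by $G$ on both sides gives
  \begin{equation}
    \label{eq:crit}
    \sum_{x}\mu(x)\,\hat u_{x}\hat u_{x}^{\top}=\lambda(\Id-H).
  \end{equation}
  Hence $G\preceq\Id$ and $\tr(\Id-H)=\tau/\lambda$. Minimality with respect to $\pi$ means that
  $\|u_{x}\|\le\|G\eta_{x,i}\|$ for all $i\in\{0\}\cup[d]$. If $\pi(x)\ne0$, then the choice $i=0$ gives
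  $\|u_{x}\|\le\frac15(\|u_{x}\|+1)$. Thus
  \begin{equation}
    \label{eq:quarter}
    \|u_{x}\|\le\tfrac14\qquad\text{whenever }\pi(x)\ne0.
  \end{equation}

  \emph{Comparison with one feasible basis.} Let $(B',v)$ be a feasible basis, and take $\sigma$ and $L$ from
  Proposition~\ref{prop:pair}. Let $\Omega=\Pi_{GL}$. The matrix $G'=(\Id-\Omega)G$ is a contraction that vanishes
  on $L$, so $|z|_{*}=(\|z\|^{2}-\|G'z\|^{2})^{1/2}$ is a seminorm. For $x\in B'$ put
  \begin{equation*}
    a_{x}=\|G'(A_{x}-e_{\sigma(x)})\|,\qquad \delta_{x}=|e_{\sigma(x)}|_{*},\qquad
    t_{x}=\|\Omega\hat u_{x}\|+a_{x}+\delta_{x}.
  \end{equation*}
  Since $\sum_{x\in B'}\delta_{x}^{2}=\tr(\Id-H)+\|\Omega G\|^{2}\le\tau/\lambda+\dim L$,
  Proposition~\ref{prop:pair} gives
  \begin{equation}
    \label{eq:errors}
    \dim L\lesssim\Delta+\ell(v),\qquad
    \sum_{x\in B'}(a_{x}^{2}+\delta_{x}^{2})\lesssim\Delta+\ell(v)+\tau/\lambda.
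  \end{equation}
  Let $x\in B'$ and $j=\sigma(x)$. There are three cases.
  \begin{enumerate}[label=(\alph*)]
  \item If $\pi(x)=j$, then $\|\hat u_{x}\|\le\|\Omega\hat u_{x}\|+a_{x}\le t_{x}$.
  \item If $\pi(x)=i\notin\{0,j\}$, then $a_{x}+\delta_{x}>\frac1{100}$. Indeed, by~\eqref{eq:quarter},
    \begin{equation*}
      (\tfrac14+a_{x})^{2}\ge\|G'(e_{j}-e_{i})\|^{2}=2-|e_{j}-e_{i}|_{*}^{2}\ge2-(1+\delta_{x})^{2}.
    \end{equation*}
  \item If $\pi(x)=0$, then $t_{x}>\frac1{100}$. Indeed, $GA_{x}=5u_{x}$ and $\|\Omega Ge_{j}\|\le\delta_{x}$, so
    \begin{equation*}
      \|u_{x}\|\le\|G(A_{x}-e_{j})\|\le a_{x}+5\|\Omega u_{x}\|+\delta_{x},
    \end{equation*}
    and therefore $\|\hat u_{x}\|\le5t_{x}$. On the other hand,
    $5\|u_{x}\|\ge\|G'A_{x}\|\ge\|G'e_{j}\|-a_{x}\ge1-t_{x}$. For $t_{x}\le\frac1{100}$ these estimates would
    give both $\|\hat u_{x}\|\le0.05$ and $\|\hat u_{x}\|\ge0.19$.
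  \end{enumerate}
  In all cases,
  \begin{equation}
    \label{eq:pointwise}
    \|\hat u_{x}\|^{2}+\one_{\{\pi(x)=0\}}\le2\cdot10^{4}\,t_{x}^{2}.
  \end{equation}

  \emph{Averaging.} Apply Lemma~\ref{lem:round} to $\psi_{x}=\hat u_{x}\hat u_{x}^{\top}$, and let
  $\Sigma=\sum_{x}y(x)\psi_{x}$. By~\eqref{eq:crit},
  \begin{equation*}
    \Ex\|\Sigma\|^{2}\le\lambda^{2}\|\Id-H\|^{2}+\tau/8\le2\lambda\tau.
  \end{equation*}
  Let $R=\{x\in B':y(x)\ge\frac1{16},\ v(x)\le2\}$. Since $\Ex\ell(v)=\ell(\mu)\le\Delta$,
  Lemmas~\ref{lem:round} and~\ref{lem:ell}(ii) show $\Ex\,v(\X\setminus R)\lesssim\Delta$. Furthermore,
  \begin{equation*}
    \sum_{x\in R}\|\Omega\hat u_{x}\|^{2}\le16\tr(\Omega\Sigma)\le16\sqrt{\dim L}\,\|\Sigma\|.
  \end{equation*}
  By~\eqref{eq:errors} and the Cauchy--Schwarz inequality, the right-hand side has expectation
  $O(\sqrt{\lambda\tau\Delta})$. Now $\Ex v=\mu$, \eqref{eq:pointwise} and~\eqref{eq:errors} imply
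  \begin{align*}
    \tau+\mu(\pi^{-1}(0))&\le2\,\Ex\,v(\X\setminus R)+4\cdot10^{4}\,\Ex\sum_{x\in R}t_{x}^{2}\\
    &\le C_{1}\bigl(\Delta+\sqrt{\lambda\tau\Delta}+\tau/\lambda\bigr),
  \end{align*}
  where $C_{1}\ge1$ is an absolute constant. Fix $\lambda=2C_{1}$. Then the last expression is at most
  $\frac34\tau+(C_{1}+\lambda C_{1}^{2})\Delta$, and so $\tau+\mu(\pi^{-1}(0))\lesssim\Delta$. Together
  with~\eqref{eq:quarter} this proves (i). Statement (ii) follows from case (b) and~\eqref{eq:errors}.
\end{proof}

So far only the fibre through $\mu$ has been used. The next two lemmas pass to other fibres. In both,
$\X^{1},\dots,\X^{d}$ are disjoint, possibly empty sets with union $\X$, and
\begin{equation*}
  \Y=\bigcup_{i=1}^{d}\{x\in\X^{i}:\pi(x)\ne i\},\qquad \Psi(p)=\sum_{i=1}^{d}h\bigl(p(\X^{i})-1\bigr).
\end{equation*}

\begin{lemma}
  \label{lem:blocks}
  $\Psi(p)\lesssim\Delta+\ell(p)+p(\Y)$ for all $p\in F$.
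\end{lemma}
\begin{proof}
  Since $\Psi$ is convex, it suffices to consider a feasible basis $(B',v)$. Take $\sigma$ from
  Proposition~\ref{prop:label}(ii), and let $S=\{x\in B':x\notin\X^{\sigma(x)}\}$. Any $x\in S\setminus\Y$ has
  $\pi(x)\notin\{0,\sigma(x)\}$. Hence, by Lemma~\ref{lem:ell}(ii),
  \begin{equation*}
    v(S)\le v(\Y)+2|S\setminus\Y|+16\ell(v)\lesssim\Delta+\ell(v)+v(\Y).
  \end{equation*}
  Moreover, $\sum_{i}|v(\X^{i})-v(\sigma^{-1}(i))|\le2v(S)$. As $h$ is $2$-Lipschitz, it follows that
  $\Psi(v)\le8\ell(v)+4v(S)$.
\end{proof}

\begin{lemma}
  \label{lem:tilt}
  Let $0<\theta\le1$ and $\rho\in[\theta,1]^{d}$. Put $\mu_{\rho}(x)=\rho_{i}\mu(x)$ for $x\in\X^{i}$, and let
  $m=\mu_{\rho}(\X)$ and $Q=\mu_{\rho}/m$. For each measure $q$ with $\frac12\mu_{\rho}\le q\le\mu_{\rho}$ there
  exists $Q^{*}\in\E$ such that
  \begin{equation*}
    \frac{m}{q(\X)}\sum_{x}q(x)\log\frac{Q(x)}{Q^{*}(x)}
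    \le\sum_{i=1}^{d}\rho_{i}\bigl(1-\mu(\X^{i})\bigr)+O\Bigl(\frac{\Delta+\mu(\Y)}{\theta^{2}}\Bigr).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $Q^{*}$ be the $rI$-projection of $q/q(\X)$. Let $\xi$ be a random vertex of $F(q)$ with mean $q$, and put
  $P=\xi/q(\X)$. Then $D(P\|Q^{*})=\DE(P)\le\log r+\eps$, while $D(P\|Q)\ge-\log Q(\supp(\xi))$ by Jensen's
  inequality. Subtracting and using $\log t\le t-1$ gives
  \begin{equation*}
    \sum_{x}P(x)\log\frac{Q(x)}{Q^{*}(x)}\le\eps+rQ(\supp(\xi))-1.
  \end{equation*}
  Let $n_{0}$ be the number of indices $i$ with $\xi(\X^{i})=0$. The support of $\xi$ has at most $d$ elements.
  After one element is selected in each of the $d-n_{0}$ sets that it meets, at most $n_{0}$ elements remain. Since
  $rQ=\rho_{i}/m$ on $\X^{i}$, this shows $rQ(\supp(\xi))\le(\sum_{i}\rho_{i}+n_{0})/m$. Now take expectations and
  multiply by $m=\sum_{i}\rho_{i}\mu(\X^{i})\le d$. The left-hand side in the lemma is then seen to be at most
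  \begin{equation*}
    \Delta+\sum_{i}\rho_{i}\bigl(1-\mu(\X^{i})\bigr)+\Ex n_{0}.
  \end{equation*}

  To estimate $n_{0}$, observe that $p=\mu-q+\xi$ lies in $F$ and has mean $\mu$. If $\xi(\X^{i})=0$, then
  $p(\X^{i})\le(1-\theta/2)\mu(\X^{i})$, so $\mu(\X^{i})\ge1+\theta/4$ or $p(\X^{i})\le1-\theta/4$. Hence
  $n_{0}\le16\theta^{-2}(\Psi(\mu)+\Psi(p))$, and Lemma~\ref{lem:blocks} gives
  $\Ex n_{0}\lesssim\theta^{-2}(\Delta+\mu(\Y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{The partition.} Start with $\X^{i}=\pi^{-1}(i)$, and add $\pi^{-1}(0)$ to $\X^{1}$. Then
  $\mu(\Y)\lesssim\Delta$. Apply Lemma~\ref{lem:tilt} with $q=\mu_{\rho}$, where $\rho_{i}=1$ if $\mu(\X^{i})>1$ and
  $\rho_{i}=\frac12$ otherwise. The left-hand side equals $mD(Q\|Q^{*})\ge0$. Since $\sum_{i}\mu(\X^{i})=d$, the sum
  on the right equals $-\frac14\sum_{i}|\mu(\X^{i})-1|$. Therefore
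  \begin{equation}
    \label{eq:balance}
    \sum_{i=1}^{d}|\mu(\X^{i})-1|\lesssim\Delta\qquad\text{and}\qquad\mu(\Y)\lesssim\Delta.
  \end{equation}
  By convexity, the block sizes of a balanced partition minimize $\sum_{i}|n_{i}-r|$ among all integer vectors
  $(n_{1},\dots,n_{d})$ with sum $N$. Hence a balanced partition can be reached by moving at most
  $\sum_{i}\bigl||\X^{i}|-r\bigr|\lesssim r\Delta$ states. This does not increase the sum in~\eqref{eq:balance}, and
  it increases $\mu(\Y)$ by $O(\Delta)$. From now on $\X'=\{\X^{1},\dots,\X^{d}\}$ is this balanced partition. It
  satisfies~\eqref{eq:balance}, and $\frac12\le\mu(\X^{i})\le2$ for all $i$.

  (i) Let $Q\in\E_{\X'}$ and $\theta=\min Q/\max Q$. Then $Q=\mu_{\rho}/m$ for some $\rho\in[\theta,1]^{d}$, and
  $m\ge\theta d$. The function
  \begin{equation*}
    \Lambda(f,q)=\sum_{x}q(x)\log\frac{Q(x)}{P_{f}(x)}
  \end{equation*}
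  is continuous, convex in $f\in\T$, and linear in $q$. Let $q$ range over the compact box
  $\frac12\mu_{\rho}\le q\le\mu_{\rho}$. By the minimax theorem~\cite{Sion58}, Lemma~\ref{lem:tilt}
  and~\eqref{eq:balance},
  \begin{equation*}
    \inf_{f}\max_{q}\Lambda(f,q)=\sup_{q}\inf_{f}\Lambda(f,q)\lesssim\Delta/\theta^{2}.
  \end{equation*}
  For fixed $f$ let $\alpha_{+}$ and $\alpha_{-}$ be the expectations under $Q$ of the positive and negative parts of
  $\log(Q/P_{f})$. Then $\alpha_{+}-\alpha_{-}=D(Q\|P_{f})\ge0$, and so
  \begin{equation*}
    \max_{q}\Lambda(f,q)=m(\alpha_{+}-\tfrac12\alpha_{-})\ge\tfrac14m(\alpha_{+}+\alpha_{-}).
  \end{equation*}
  Thus $\inf_{f}\sum_{x}Q(x)|\log(Q(x)/P_{f}(x))|\lesssim\eps/\theta^{3}$. The infimum is attained, because a
  minimizing sequence stays away from the boundary of the probability simplex and $\E$ is closed in the open simplex.

  (ii) Let $U^{*}\in\E$ be given by (i) for $Q=U$, and take $\nu=NU^{*}$. Let $g\in\R^{\X'}$; by scaling, assume
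  $\max|g|=1$. Apply (i) to $Q=Ue^{g-c}$, where the constant $c$ normalizes $Q$. The function
  $f=\log(Q^{*}/U^{*})+c$ lies in $\T$, and
  \begin{equation*}
    f-g=\log(Q^{*}/Q)-\log(U^{*}/U).
  \end{equation*}
  The claim follows, since $\max Q/\min Q\le e^{2}$ and $U\le e^{2}Q$.

  (iii) The rows $f_{1},\dots,f_{d}$ of $GA$ lie in $\T$. For $x\in\X^{i}\setminus\Y$ one has $\pi(x)=i$ and
  \begin{equation*}
    \sum_{j}\bigl(f_{j}(x)-\one_{\X^{j}}(x)\bigr)^{2}=\|GA_{x}-e_{i}\|^{2}
    \le2\|G(A_{x}-e_{i})\|^{2}+2\|(\Id-G)e_{i}\|^{2}.
  \end{equation*}
  As $(\Id-G)^{2}\preceq\Id-G^{2}$ and $\mu(\X^{i})\le2$, Proposition~\ref{prop:label}(i) gives
  \begin{equation}
    \label{eq:L2}
    \frac1r\sum_{j}\sum_{x\notin\Y}\bigl(f_{j}(x)-\one_{\X^{j}}(x)\bigr)^{2}\lesssim\Delta.
  \end{equation}
  Let $\Z$ be the union of $\Y$ and of all blocks that have more than half of their elements in $\Y$. There are at
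  most $4\mu(\Y)$ such blocks, and $|\Z|\le2|\Y|\lesssim\eps N$. Every other block keeps at least $r/4$ elements.
  The normalized indicator functions of these remainders form an orthonormal basis of $\im\Pi'$,
  so~\eqref{eq:L2} implies $\|(\Id-\Pi)\Pi'\|^{2}\lesssim\Delta$. Since $\rank\Pi\le d$ and
  $\rank\Pi'\ge d-4\mu(\Y)$,
  \begin{equation*}
    \|\Pi-\Pi'\|^{2}=\rank\Pi-\rank\Pi'+2\|(\Id-\Pi)\Pi'\|^{2}\lesssim\Delta.\qedhere
  \end{equation*}
\end{proof}

\section{Optimal families and optimal rates}
\label{sec:opt}

A balanced partition into $k+1$ blocks has maximal divergence $\log\lceil N/(k+1)\rceil$. Any family of the same
dimension that does at least as well has excess at most $k/N$.

\begin{cor}
  \label{cor:opt}
  Let $\E$ have dimension $k$ and satisfy $\max\DE\le\log\lceil\frac{N}{k+1}\rceil$. This is the case, in
  particular, if $\E$ minimizes $\max\DE$ among the $k$-dimensional exponential families, or among those that
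  contain $U$. Then the conclusions of Theorem~\ref{thm:main} hold with $\eps$ replaced by $s/N$, where
  $s=(k+1)\lceil\frac{N}{k+1}\rceil-N\le k$.
\end{cor}
\begin{proof}
  $\eps\le\log(\lceil r\rceil/r)=\log(1+s/N)\le s/N$.
\end{proof}

The rate in Theorem~\ref{thm:main} cannot be improved, even if $U\in\E$ and $k+1$ divides $N$.

\begin{ex}
  \label{ex:sharp}
  Let $r\ge2$ and $b\ge1$ be integers, and put $a=(r-1)b$. Let $\E$ be the family of a partition into $a$ sets of
  size $r+1$, called \emph{cells}, and $b$ singletons. Then $d=rb$, $N=r^{2}b$ and $\eps=\log(1+1/r)$, so
  $a\ge\eps N/2$. Let $\X'$ be any balanced partition into $d$ blocks. All its blocks have size $r$.

  Each cell meets at least two blocks. If $g$ takes independent uniform values $\pm1$ on the blocks, then $g$ is
  non-constant on a given cell with probability at least $\frac12$. Hence some such $g$ satisfies
  $\sum_{x}|f(x)-g(x)|\ge a\ge\eps N/2$ for all $f\in\T$. So the rate in (ii) is optimal. The same holds for (i),
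  since (ii) was deduced from the case $\max Q/\min Q\le e^{2}$ of (i) at the cost of a constant factor.

  For (iii), suppose $|\Z|\le\eps N/8\le a/4$. At least $a-|\Z|$ cells avoid $\Z$. If one of them is a union of
  sets $\X^{i}\setminus\Z$, then one of these sets has size strictly between $0$ and $r$. This can happen for at
  most $|\Z|$ cells. So the indicator functions of at least $a/2$ cells have squared distance at least $\frac12$
  from $\im\Pi'$. Therefore $\|\Pi-\Pi'\|^{2}\ge a/(4(r+1))\ge\eps d/12$.

  Finally, at most $a$ blocks contain more than half of some cell. At least $b$ blocks do not, and one of these,
  say $\X^{i}$, contains at most one of the singletons. Remove this singleton, if there is one. The remaining set
  has probability at most $\frac12$ under every element of $\E$, and at least $1-\frac1r$ under the uniform
  distribution on $\X^{i}$, which is a limit of elements of $\E_{\X'}$. So no bound in (i) that tends to zero with
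  $\eps$ can hold uniformly in $Q$.
\end{ex}

Allowing unbalanced partitions would not lead to a better rate in (i) either.

\begin{ex}
  Partition $\X$ into $a\ge1$ triples and $b\ge1$ pairs. Let $\T$ consist of the functions that are constant on these
  sets, and let $\nu$ take the values $(1,1,1)$ on each triple and $(1,2)$ on each pair. The $rI$-projection keeps
  the mass of each set and distributes it proportionally to $\nu$. Hence $\max\DE=\log3$ and $\eps=\log(1+b/N)$.
  The uniform distribution lies in every partition model, and
  $\DE(U)=\frac bN\log\frac98\ge\eps\log\frac98$.
\end{ex}

\section{Discussion}

By~\eqref{eq:rauh}, a worst-case error $D$ requires at least $Ne^{-D}$ linearly independent features, counting the
constant. A family with $\max\DE=D$ and excess $\eps$ uses $e^{\eps}$ times this number. Theorem~\ref{thm:main}
says that a small relative surplus of features permits no essentially new design: up to an error proportional to
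the surplus, the features must span the indicator functions of a balanced partition. Equivalently, a family whose
tangent space stays at a fixed distance from those of all balanced partitions, in the sense of (ii),
misses~\eqref{eq:rauh} by a fixed amount, however large $N$ and $k$ are.

Some points are left open. The constant $C$ produced by the proof is very large, and no attempt was made to reduce
it. The exponent $3$ in (i) is not claimed to be optimal. Statements (i) and (ii) hold without deleting any states,
and it would be interesting to know whether the set $\Z$ can be avoided in (iii) as well.

\begin{thebibliography}{99}
\bibitem{AH23} Y.~Alexandr and S.~Ho\c{s}ten, ``Maximum information divergence from linear and toric models,''
  arXiv:2308.15598, 2023.
\bibitem{Ay02} N.~Ay, ``An information-geometric approach to a theory of pragmatic structuring,''
  \emph{Ann. Probab.}, vol.~30, pp.~416--436, 2002.
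\bibitem{BP09} K.~Ball and M.~Prodromou, ``A sharp combinatorial version of Vaaler's theorem,''
  \emph{Bull. London Math. Soc.}, vol.~41, pp.~853--858, 2009.
\bibitem{Bansal19} N.~Bansal, ``On a generalization of iterated and randomized rounding,'' in
  \emph{Proc. STOC}, 2019; arXiv:1811.01597.
\bibitem{FKN02} E.~Friedgut, G.~Kalai and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on
  the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, pp.~427--437, 2002.
\bibitem{KW00} V.~Kaibel and M.~Wolff, ``Simple 0/1-polytopes,'' \emph{European J. Combin.}, vol.~21,
  pp.~139--144, 2000.
\bibitem{MatusAy03} F.~Mat\'u\v{s} and N.~Ay, ``On maximization of the information divergence from an exponential
  family,'' in \emph{Proc. WUPES'03}, 2003, pp.~199--204.
\bibitem{MRA13} G.~Mont\'ufar, J.~Rauh and N.~Ay, ``Maximal information divergence from statistical models defined
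  by neural networks,'' in \emph{Proc. GSI}, 2013; arXiv:1303.0268.
\bibitem{OT14} E.~Ollila and D.~E.~Tyler, ``Regularized $M$-estimators of scatter matrix,''
  \emph{IEEE Trans. Signal Process.}, vol.~62, 2014; arXiv:1405.2528.
\bibitem{Rauh13} J.~Rauh, ``Optimally approximating exponential families,'' \emph{Kybernetika}, vol.~49,
  pp.~199--215, 2013. Numbering as in arXiv:1111.0483.
\bibitem{Sion58} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.
\end{thebibliography}

\end{document}
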